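\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Cor}{Corollary}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}

\title{Conditional sampling for spectrally continuous\\ max-stable random fields of finite range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To simulate a max-stable field given $n$ observations, one must draw a random partition of the
observation sites, the hitting scenario. For worst-case data this is NP-hard. We consider fields of
finite range on $\Z^d$ with regular exponent densities, in any dimension and at any strength of
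dependence. For data generated by the model, we prove that with high probability the hitting scenario
can be sampled exactly in $n^{1+o(1)}$ operations, the Gibbs sampler used in practice mixes in
polynomial time, and the full likelihood can be approximated in polynomial time. The reason is that
max-stability prevents phase transitions in the conditional law.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

A max-stable random field is the pointwise maximum of a Poisson family of random functions, usually
called \emph{storms}. These fields are the standard models for spatial extremes, and a basic task is to
simulate one given its values at $n$ sites. The difficulty is combinatorial. One has to decide which
observations came from the same storm, that is, to draw a random partition of the sites. This partition
is called the \emph{hitting scenario}.

Wang and Stoev \cite{WS} solved the problem for discrete spectral measures. They related it to the
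NP-hard set covering problem, and then showed that the model almost never produces a hard instance,
because exact coincidences in the data reveal the partition. They left continuous spectral measures
open. Dombry and \'Eyi-Minko \cite{DE} later found the conditional law in general, and Oesting and
Schlather \cite{OS} treated mixed moving maxima. When the storms have densities, however, there are no
coincidences to exploit. The formula is then a sum over exponentially many partitions or more, and the
same sum appears in the full likelihood.

In practice the partition is drawn with the Gibbs sampler of Dombry, \'Eyi-Minko and Ribatet \cite{DER}.
This chain also drives Bayesian inference \cite{DEO} and the stochastic EM algorithm \cite{HDRG}. It
converges quickly in simulations with few sites \cite{HDRG}, but we know of no general polynomial bound
on its mixing time. Other methods replace the likelihood by a local approximation \cite{HSZ}. No exact
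Markov structure is available: for max-stable laws with positive continuous densities, conditional
independence implies independence \cite{PS}. If every storm touches at most two sites, the partition is a
weighted matching, the setting of Jerrum and Sinclair \cite{JS}. For larger storms, the general theory of
spin systems requires weak interactions or an assumed mixing condition (see e.g.\ \cite{CMM,Sp}), whereas
here the interactions are set by the data and can be arbitrarily strong.

In this work we show that the phenomenon found by Wang and Stoev persists when the storms have
densities. We treat fields on $\Z^d$ whose storms have bounded diameter and regular densities.
Conditional sampling is NP-hard for worst-case data (Proposition~\ref{prop:hard}). For data drawn from the
model, with high probability:
\begin{itemize}
\item the Gibbs sampler of \cite{DER} mixes in polynomial time from every initial state
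(Theorem~\ref{thm:gibbs});
\item an exact sample can be produced in $n^{1+o(1)}$ operations (Theorem~\ref{thm:exact});
\item the full likelihood can be computed to relative error $\varepsilon$ in time polynomial in $n$ and
$1/\varepsilon$ (Corollary~\ref{cor:lik}).
\end{itemize}
No parameter is assumed to be small, and the set of observed lattice sites is arbitrary. All three results
follow from Theorem~\ref{thm:boundary}, which says that for typical data \emph{no} choice of the distant
part of the partition has an appreciable effect at a given site.

Section~\ref{sec:examples} gives examples. They include logistic mixtures, Brown--Resnick storms cut off
outside a window, and a truncated Smith model with noise. Fields of unbounded range, such as the
Brown--Resnick field itself, are not covered.

\subsection{Max-Stable Fields of Finite Range: a Brief Review}

We work on the Gumbel scale. Write $|\cdot|$ for the sup-norm, $\Lambda(t,r)=\{s\in\Z^d:|s-t|\le r\}$,
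and $\osc y=\max y-\min y$ for a vector $y$. Let $\cS$ be a family of nonempty subsets of $\Z^d$ of
diameter at most $R\ge1$. For $S\in\cS$, let $\Pi_S$ be independent Poisson processes on $\R^S$ whose
intensities $\lambda_S$ satisfy
\begin{equation}\label{eq:hom}
\lambda_S(y+u\one)=e^{-u}\lambda_S(y),\qquad u\in\R .
\end{equation}
Their points are the storms. The field
\[
X_t=\max\{y_t:\ y\in\Pi_S,\ S\ni t\},\qquad t\in\Z^d,
\]
is max-stable. The following condition is in force throughout.

\medskip\noindent\textbf{Assumption A.} Each $\lambda_S$ is positive and $C^1$. There is $M\ge1$ such
that, for all $S$, $y$ and $t$,
\[
\lambda_S(y)\le M\lambda_S(0)e^{-\max y-(\osc y)/M},\qquad
\|\nabla\log\lambda_S(y)\|_1\le M(1+\osc y),\qquad
\frac1M\le\sum_{S\ni t}\lambda_S(0)\le M.
\]

Positive constants $c,C$ depend only on $d,R,M$, and on any subscripts they carry. Assumption A gives
$\P(X_t\le u)=\exp(-\theta_te^{-u})$ with $c\le\theta_t\le C$.

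Let $T\subset\Z^d$ be a set of $n\ge2$ observation sites, and put $T_r(t)=T\cap\Lambda(t,r)$. A
\emph{block} is a nonempty subset of $T$ contained in some $S\in\cS$. A site lies in at most
$\kappa=2^{(2R+1)^d}$ blocks. All partitions below are partitions into blocks, and a \emph{scenario} is
such a partition of $T$. For a scenario $\tau$, let $\tau_t$ be the block containing $t$, and let
$\tau_A=(\tau_t)_{t\in A}$. The hitting scenario $\sigma$ groups together the sites of $T$ at which the
maximum is attained by the same storm. For $x\in\R^T$ put
\begin{equation}\label{eq:w}
w_B=\sum_{S\supset B}w_{B,S},\qquad
w_{B,S}=\int_{\R^{S\setminus B}}\lambda_S(x_B,y)\,
\one\{y_s<x_s\text{ for all }s\in(S\cap T)\setminus B\}\,dy .
\end{equation}
By \cite[Theorem 3]{DE},
\begin{equation}\label{eq:joint}
\P(X_T\in dx,\ \sigma=\tau)=\P(X_T\le x)\prod_{B\in\tau}w_B\;dx .
\end{equation}
By \cite[Theorem 4]{DE}, given $X_T=x$ and $\sigma$, the storms that produce the blocks of $\sigma$ are
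independent, with laws proportional to the integrands in \eqref{eq:w}. The remaining storms form an
independent Poisson process, restricted to lie below $x$. So once $\sigma$ is drawn, prediction at new
sites involves only independent tasks of bounded dimension, and we may concentrate on $\sigma$.

There are at most $\kappa n$ weights $w_B$, each given by integrals of bounded dimension. We take them as
the input. Costs count arithmetic operations, comparisons and uniform random numbers.

\section{Conditional Probability in Finite-Range Models}

\subsection{Intuition and Basic Theory}

Put $z_B=w_B/\prod_{t\in B}w_{\{t\}}$ and $z_\emptyset=1$, so that singletons have weight one. For a
partition $\tau$ of $U\subset T$, set
\[
z(\tau)=\prod_{B\in\tau}z_B,\qquad Z(U)=\sum_\tau z(\tau),\qquad \pi_U(\tau)=z(\tau)/Z(U).
\]
By \eqref{eq:joint}, the conditional law of $\sigma$ given $X_T=x$ is $\pi=\pi_T$. In probabilistic
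statements, these objects are evaluated at $x=X_T$.

For $W\subset T$ and a scenario $\eta$, let $U(\eta,W)$ be the union of the blocks of $\eta$ that lie
inside $W$. This set is determined by $\eta_W$, and also by $\eta_{T\setminus W}$. To \emph{update} $W$ is to
keep all other blocks and partition $U=U(\eta,W)$ afresh according to $\pi_U$. The result is a sample from
$\pi$ conditioned on the blocks $\eta_{T\setminus W}$, so updates preserve $\pi$. Let $h_t(\eta,W)$ be the
law of the block of $t$ after the update. We write $\|\cdot\|$ for total variation distance.

\begin{Thm}\label{thm:boundary}
Let $t\in T$, let $r\ge1$ be an integer, let $A\subset T_r(t)\setminus\{t\}$, and put
$W=T_r(t)\setminus A$. Define
\[
\Delta=\max\big\{\|h_t(\eta,W)-h_t(\eta',W)\|:\ \eta,\eta'\text{ scenarios with }
\eta_A=\eta'_A=\sigma_A\big\}.
\]
Then $\E\Delta\le C_p\,r^{-p}$ for every $p>0$.
\end{Thm}

The maximum is inside the expectation, so the boundary conditions may be chosen after seeing the data.
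Finite range alone does not give such a result. If independent signs on $\Z^2$ are observed through
slightly noisy products of neighbors, then conditioning creates long-range order; see Rebeschini and
van Handel \cite{RvH}.

The proof has two steps. The first uses max-stability. For $u>0$, the field $X+u$ has the law of the
maximum of $X$ and an independent family of new storms. (This identity also underlies the semigroup
studied in \cite{CD}.) It remains almost true when $u$ varies slowly in space. Let $u$ vanish near $t$ and
be large far away. Then nothing changes near $t$, while far away the new storms hide the old ones. An
observer who has only the nearby data can therefore simulate distant data, and distant blocks, with
almost the correct joint law. By Blackwell's comparison principle \cite{Bl}, the true distant blocks
carry almost no further information. The slowly varying deformation is in the spirit of Combes and
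Thomas \cite{CT}.

This controls typical boundary conditions, but a Markov chain also meets atypical ones. The second step
compares an arbitrary boundary condition with a sample built by a local rule. Since $(X,\sigma)$ has
finite range, each discrepancy costs a definite amount of entropy. Only the discrepancies on the surface
of a cube can pay for those inside it. Their number must then decrease geometrically towards the center,
as in Widman's hole-filling argument \cite{Wi}.

\subsection{Conditional Sampling: Computational Efficiency}\label{sec:alg}

We first observe that no efficient method can be expected to work for all data.

\begin{Prop}\label{prop:hard}
There is a stationary model on $\Z^2$ satisfying Assumption A for which the following holds. Unless
$\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm samples within distance $1/4$ of $\pi$ for all $T$
and all $x\in\Z^T$.
\end{Prop}

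\begin{proof}
Let $\cS$ consist of all L-shaped trominoes, each carrying the same symmetric logistic density
(Section~\ref{sec:logistic}). At $x=u\one$, \eqref{eq:hom} gives $ce^{-u}\le w_B\le Ce^{-u}$. There are at
most $\kappa^n$ scenarios. Hence, if $u$ is a large multiple of $n$, those with the fewest blocks have
probability at least $3/4$. If $T$ can be tiled by L-trominoes, the algorithm then outputs a tiling with
probability at least $1/2$. Deciding whether such a tiling exists is NP-complete \cite{MR}.
\end{proof}

\noindent\textbf{Algorithm I} (the Gibbs sampler of \cite{DER}). Repeat the following step. Choose $t\in T$
uniformly, and resample the scenario from $\pi$ given the partition it induces on $T\setminus\{t\}$.

\medskip
Let $\lambda_*$ be the minimum of $1/2$ and of the numbers $\lambda_S(0)$ with $S\cap T\ne\emptyset$. For a
stationary model it is bounded below independently of $T$.

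\begin{Thm}\label{thm:gibbs}
For every $a>0$ there is $b=b(a,d,R,M)$ such that the following holds with probability at least
$1-C_an^{-a}$ over $X_T$. Algorithm I has spectral gap at least $n^{-b}$. For every initial scenario and
every $\varepsilon\in(0,1)$, its law is within $\varepsilon$ of $\pi$ after
$n^b\log(1/(\varepsilon\lambda_*))$ steps.
\end{Thm}

The exact sampler uses larger updates. Let $A$ and $D$ be disjoint subsets of $T$, whose sites we call
\emph{frozen} and \emph{active}. A \emph{sweep of radius $\ell$} is defined as follows. Color each site by
its residue modulo $2\ell+1$, and order the $(2\ell+1)^d$ colors. For $s\in D$, put
\[
A_s=\{v\in T_\ell(s):\ v\text{ is frozen, or is active with an earlier color than }s\},\qquad
W_s=T_\ell(s)\setminus A_s .
\]
The sweep updates the sets $W_s$, $s\in D$, in order of color. The step at $s$ uses two independent
uniform \emph{seeds}. The first, $u_s$, selects the new block of $s$ by inverting its distribution
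function, for a fixed ordering of the blocks. The second selects the rest of the partition. The blocks of
frozen sites never change, and the block of an active site does not change after its own step.

Steps of the same color act on disjoint cubes. So, with
\begin{equation}\label{eq:rho}
\rho=(2\ell+1)^{d+1}+4R,\qquad q=(2\rho+1)^d,
\end{equation}
the final block of a site depends only on the data, initial blocks and seeds within distance $\rho-3R$ of
it.

We allow the true blocks to be known on a fixed set $A$, which is empty in the basic problem. The
information is $\omega=(X_T,\sigma_A)$, and the target is $\pi(\,\cdot\mid\sigma_A)$. Use the sweep with
\begin{equation}\label{eq:par}
D=T\setminus A,\qquad \ell=\big\lceil(\log n)^{1/(d+2)^4}\big\rceil,\qquad\text{and put}\quad
N=(\log n)^{1+1/(d+1)^2},\quad \beta=\frac{d+1}{d+2}.
\end{equation}

A frozen site $s$ is \emph{settled}, with value $\sigma_s$. An active site $s$ is settled if all sites of
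$A_s$ are settled and $u_s$ selects the same block for every scenario having the settled values on $A_s$.
That block is the value of $s$. By induction, a settled site ends the sweep with its value, from every
initial scenario that agrees with $\sigma$ on $A$.

Call $s$ \emph{bad} if $\P(s\text{ is not settled}\mid\omega)>(\log n)^{-3}$, and \emph{good} otherwise.
Join bad sites at distance at most $R$, and call the resulting components \emph{clusters}. The
\emph{collar} of a cluster consists of the other sites of $T$ within distance $R$ of it; these are all
good. Let $G(v)=\{v\}$ if $v$ is good, and let $G(v)$ be the collar of its cluster if $v$ is bad.

A \emph{round} is a sweep followed by an update of every cluster. Given the seeds, the block of $v$ after
a round is determined by the blocks of the sites of $G(v)$ after the sweep. Consider a sequence of rounds
with independent seeds. Initially no site is \emph{certified}. A site $v$ is certified after a round if
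either all sites of $G(v)$ were settled in that round, or all sites within distance $\rho$ of $G(v)$ were
certified before it. The block of a certified site does not depend on the initial scenario.

\medskip\noindent\textbf{Algorithm II.}
\begin{enumerate}
\item Find the bad sites and the clusters.
\item If $N^2q>(\log n)^3/2$, or if some cluster together with its collar has more than $N$ sites, sample
by enumerating all scenarios and stop.
\item For $k=1,2,4,\dots$, run rounds $-k,\dots,-1$ from any scenario that agrees with $\sigma$ on $A$,
reusing the seeds of rounds already generated. Output the final scenario as soon as all sites are
certified.
\end{enumerate}

\begin{Thm}\label{thm:exact}
For all data, Algorithm II returns an exact sample from $\pi(\,\cdot\mid\sigma_A)$. For every $a>0$, with
probability at least $1-C_an^{-a}$ over $\omega$, its expected cost given $\omega$ is at most
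\[
n\exp\{C(\log n)^{\beta}\}=n^{1+o(1)}.
\]
\end{Thm}

By \eqref{eq:joint}, the full likelihood equals $\P(X_T\le x)\,Z(T)\prod_tw_{\{t\}}$. The first factor is a
product of $O(n)$ terms of bounded dimension, so only $Z(T)$ is difficult to compute.

\begin{Cor}\label{cor:lik}
For every $a>0$ there is a randomized algorithm, of cost polynomial in $n$ and $1/\varepsilon$, that
computes $Z(T)$ to relative error $\varepsilon\in(0,1)$ with probability at least $1-C_an^{-a}$ over the
data and its own randomness.
\end{Cor}

\begin{Rem}
Step 3 is coupling from the past \cite{PW}; see \cite{Sp} for its use under spatial mixing assumptions.
The idea that a rare bad region costs only the exponential of a cut through it comes from the theory of
disordered magnets \cite{CMM}. Our bounds are asymptotic and the constants are large, so we do not
propose Algorithm II as a practical replacement for Algorithm I.
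\end{Rem}

\section{Examples}\label{sec:examples}

The first two inequalities of Assumption A are preserved under mixtures of densities on the same set $S$,
so they can be checked one component at a time. Also, sites in $\R^d$ with a fixed minimal spacing can be
rounded injectively to a fine lattice. Unused lattice sites are then given independent Gumbel variables.
Irregular networks of stations are therefore included.

\subsection{Logistic Mixtures}\label{sec:logistic}

Fix $0<\alpha<1$ and coefficients $a_s$ bounded away from $0$ and $\infty$. Put
$v_s=(a_se^{-y_s})^{1/\alpha}$. The logistic exponent function $(\sum_{s\in S}v_s)^\alpha$ corresponds to
\[
\lambda_S(y)\ \propto\ \Big(\sum_{s\in S}v_s\Big)^{\alpha-|S|}\prod_{s\in S}v_s .
\]
The logarithm of this density has bounded gradient, and the density is at most a constant times
$\exp\{-\max y-(1/\alpha-1)\osc y\}$. The results thus apply to stationary asymmetric logistic models
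\cite{Ta} built on bounded neighborhoods. They also apply to the model of Reich and Shaby \cite{RS} on a
periodic design with a compactly supported kernel. As $\alpha\downarrow0$, these models approach the
max-linear models of \cite{WS} and the interactions become arbitrarily strong. Every fixed
$\alpha\in(0,1)$ is allowed.

\subsection{Smith and Brown--Resnick Storms}

Let storm centers $o$ and levels $u$ form a Poisson process with intensity $do\,e^{-u}du$. Let a storm have
the profile $u+f(t-o)+Y(t-o)$ on a ball of fixed radius around $o$, and $-\infty$ outside it. Here $f$ is
bounded, and each storm has its own copy of a centered Gaussian field $Y$. Suppose that the covariance
matrices of $Y$ on the sites in the ball have eigenvalues bounded away from $0$ and $\infty$. For a given
center, integrating over $u$ gives a density proportional to
\[
\exp\{-\tfrac12y^\top\Theta y+m^\top y\},\qquad \Theta\one=0,\quad m^\top\one=-1 .
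\]
Here $\Theta$, $m$ and the logarithm of the normalizing factor are uniformly bounded, and $\Theta$ is
uniformly positive definite on $\one^\perp$. Assumption A follows.

Correlated $Y$ gives Brown--Resnick-type storms restricted to a window. Quadratic $f$ with independent
noise $Y$ gives a truncated Smith model with noisy storms. The centers may also be placed on a mesh, as in
the discrete Smith model of \cite{WS}, provided that the balls cover space. The window may be as large,
and the noise as small, as one wishes.

\section{Proofs of Theorems \ref{thm:boundary}, \ref{thm:gibbs} and \ref{thm:exact}}

We begin with two facts about the weights. We then prove Theorem~\ref{thm:boundary}, deduce
Theorem~\ref{thm:exact}, and obtain Theorem~\ref{thm:gibbs} by comparing the two algorithms. For $t\in T$
put
\[
K_t=\sum_{B\ni t}\frac{z_B}{z_{B\setminus\{t\}}}\ \ge1,\qquad m_t=1+\max_{s\in T_R(t)}|X_s| .
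\]
Removing one site at a time shows that
\begin{equation}\label{eq:peel}
z_B\le z_{B'}\prod_{t\in B\setminus B'}K_t,\qquad B'\subset B .
\end{equation}

\begin{Lem}\label{lem:K}
Every block $B\ni t$ satisfies $\lambda_*e^{-Cm_t^2}\le w_B\le e^{Cm_t}$. Moreover,
$\P(\log K_t>u)\le Ce^{-cu}$ for $u\ge0$.
\end{Lem}

\begin{proof}
Write $m=m_t$. Apply the gradient bound on a unit cube of the domain in \eqref{eq:w}, and the upper bound
for $\lambda_S$ on the whole domain. This gives
$\lambda_S(0)e^{-Cm^2}\le w_{B,S}\le\lambda_S(0)e^{Cm}$, which proves the first claim.

The storms with oscillation above $v$ contribute at most $\lambda_S(0)e^{Cm-v/(2M)}$ to $w_{B,S}$. For
$v=C'm^2$ with $C'$ large, this is at most $w_{B,S}/2$. Lowering the $t$-coordinate of any other storm by
$h\le1$ multiplies its density by at least $e^{-hM(2+v)}$. Integrating over $h\in(0,1)$ gives
$w_{B\setminus\{t\},S}\ge cm^{-2}w_{B,S}$ when $|B|\ge2$. Hence
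\[
K_t\le1+Cm^2/w_{\{t\}} .
\]

The variable $m$ has an exponential tail, so it remains to bound $w_{\{t\}}$ from below. Let $y\in\Pi_S$ be
the storm that attains $X_t$. The domain defining $w_{\{t\},S}$ contains the unit cube just below
$y_{S\setminus\{t\}}$, so
\[
w_{\{t\}}\ge\lambda_S(y)e^{-M(2+\osc y)} .
\]
Let $u\ge1$. We have $\P(|X_t|>u)\le Ce^{-u}$. Among the storms with $|y_t|\le u$, the expected number with
$\osc y>6Mu$ is at most $Ce^{-u}$, by Assumption A. The expected number with $\osc y\le6Mu$ and
$\lambda_S(y)<e^{-u}$ is at most $Cu^Ce^{-u}$, by a bound on the volume. Thus $w_{\{t\}}\ge e^{-Cu}$ with
probability at least $1-Ce^{-u/2}$.
\end{proof}

\begin{Lem}\label{lem:energy}
Let $U,U'\subset T$, and suppose that $\sum_{B\ni t}z_B\le L$ for all $t\in U\triangle U'$. Let $E$ be an
event determined by the blocks of the sites of $U\cap U'$ at distance more than $R$ from $U\triangle U'$.
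Then $\pi_U(E)\le L^{|U\triangle U'|}\pi_{U'}(E)$.
\end{Lem}

\begin{proof}
Let $Z(U;E)$ be the total weight of the partitions of $U$ in $E$, and let $t\in U\setminus U'$. No block
containing $t$ contains a site on which $E$ depends. By adding singletons, we get
\[
Z(U\setminus\{t\};E)\le Z(U;E)=\sum_{t\in B\subset U}z_B\,Z(U\setminus B;E)\le L\,Z(U\setminus\{t\};E).
\]
The same holds for the sure event. So $\pi_U(E)$ and $\pi_{U\setminus\{t\}}(E)$ are within a factor $L$ of
each other. Now pass from $U$ to $U\cap U'$, and then to $U'$, one site at a time.
\end{proof}

The next lemma treats typical boundary conditions. Max-stability is essential here.

\begin{Lem}\label{lem:tilt}
Let $t\in T$, $A\subset T_\ell(t)$ and $W=T_\ell(t)\setminus A$. For every $p>0$,
\[
\E\,\big\|h_t(\sigma,W)-\P(\sigma_t\in\cdot\mid X_{T_\ell(t)},\sigma_A)\big\|\le C_p\,\ell^{-p}.
\]
\end{Lem}

\begin{proof}
We may assume that $t=0$, $\ell\ge4R$ and $p\ge2$. Put
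\[
g(s)=\ell^{1-p}(|s|-2R)_+^p .
\]
We construct a copy $(\Pi_S^*)$ of $(\Pi_S)$. If $S$ misses $\Lambda(0,\ell)$, let $\Pi^*_S$ be an
independent copy of $\Pi_S$. Otherwise, delete each $y\in\Pi_S$ independently with probability
$(1-\lambda_S(y-g)/\lambda_S(y))_+$, and add an independent Poisson process of intensity
$(\lambda_S(y-g)-\lambda_S(y))_+$. The result has intensity $\lambda_S(y-g)$. Subtract $g$ from all its
points to obtain $\Pi_S^*$.

Call a storm of $\Pi^*$ \emph{old} if it comes from $\Pi$, and \emph{new} otherwise. The new storms are
independent of $\Pi$. The pair $(X^*,\sigma^*)$ defined by $\Pi^*$ has the law of $(X,\sigma)$. Since $g$
vanishes on every $S$ that meets $\Lambda(0,R)$, we have $\sigma_0^*=\sigma_0$. Consider the events:
\begin{itemize}
\item[(a)] $X_s^*>-\log\ell$ whenever $|s|\le\ell+R$;
\item[(b)] $X_s-g(s)\le-\log\ell$ whenever $\ell<|s|\le\ell+R$;
\item[(c)] every deleted storm $y$ has $\max(y-g)\le-\log\ell$.
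\end{itemize}
Event (a) fails with probability at most $C\ell^de^{-c\ell}$. Since $g(s)\ge2^{-p}\ell$ for $|s|>\ell$,
event (b) fails with probability at most $C\ell^{d+1}\exp(-2^{-p}\ell)$.

For (c), fix $S$ and put $k=\min_{s\in S}(|s|-2R)_+$. On $S$, the function $g$ has minimum $\ell^{1-p}k^p$
and oscillation at most $C_p\ell^{1-p}(k+1)^{p-1}$. By \eqref{eq:hom},
$\langle\one,\nabla\log\lambda_S\rangle=-1$. Therefore
\[
\langle g,\nabla\log\lambda_S(y)\rangle
\le\ell^{1-p}\big\{-k^p+C_p(k+1)^{p-1}(1+\osc y)\big\}\le C_p\,\ell^{1-p}(1+\osc y)^p .
\]
The last step holds because the expression in braces is negative unless $k\le C_p(1+\osc y)$. Now write
\[
\lambda_S(y)-\lambda_S(y-g)=\int_0^1\langle g,\nabla\lambda_S(y-vg)\rangle\,dv ,
\]
and note that $\max(y-vg)\ge\max(y-g)$. The expected number of storms of $\Pi_S$ that violate (c) is thus
at most
\[
C_p\,\ell^{1-p}\int_{\max y>-\log\ell}(1+\osc y)^p\lambda_S(y)\,dy\le C_p\,\ell^{2-p}.
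\]
At most $C\ell^d$ sets $S$ meet $\Lambda(0,\ell)$. So (a)--(c) all hold outside an event of probability at
most $\delta=C_p\ell^{d+2-p}$.

Suppose that they hold, and let $Y_s$ be the maximum of the new storms at $s$. By (a) and (b), every site
outside $\Lambda(0,\ell)$ is won by a new storm. Let $s\in T_\ell(0)$. If $X_s-g(s)>Y_s$, then
$X_s-g(s)\ge X^*_s>-\log\ell$. By (c), the original winner at $s$ was not deleted, and it wins again.
Otherwise a new storm wins, as ties have probability zero.

Consequently $X_{T_\ell(0)}$ and the new storms determine $X_T^*$, the set $O$ of sites won by old storms,
and the blocks of all sites outside $O$. For $s\in A\cap O$ we have $\sigma_s^*=\sigma_s\cap O$. Thus, with
probability at least $1-\delta$, the variable $V^*=(X_T^*,\sigma^*_{T\setminus W})$ equals a function
$\widetilde V$ of $V_0=(X_{T_\ell(0)},\sigma_A)$ and the new storms.

Put $V=(X_T,\sigma_{T\setminus W})$. Fix a block $B\ni0$, and let $I=\one\{\sigma_0=B\}$ and
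$F(V)=\E[I\mid V]$, where $0\le F\le1$. Independent randomness does not improve prediction, and $(I,V^*)$
has the law of $(I,V)$. Hence
\[
\E(I-\E[I\mid V_0])^2\le\E(I-F(\widetilde V))^2\le\E(I-F(V))^2+\delta .
\]
Since $V_0$ is a function of $V$, Pythagoras' theorem gives $\E(F(V)-\E[I\mid V_0])^2\le\delta$. Summing
over $B$ bounds the expectation in the lemma by $\kappa\sqrt\delta$. As $p$ is arbitrary, the lemma
follows.
\end{proof}

Given a sweep, call a random variable \emph{local at $v$} if it is a function of the $X_s$, the $\sigma_s$
and the seeds at sites $s$ with $|s-v|\le\rho-3R$. Such a variable involves only the processes $\Pi_S$ with
$S\subset\Lambda(v,\rho)$. Therefore variables that are local at sites pairwise more than $2\rho$ apart are
jointly independent.

We also use an elementary fact. Suppose that some laws on $\kappa$ ordered points are pairwise within
distance $\Delta$. Then their inverse distribution functions all agree outside a set of length at most
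$\kappa\Delta$.

\begin{proof}[Proof of Theorem~\ref{thm:boundary}]
Take $t=0$ and $r$ large. Consider the sweep with frozen set $A$ and
\[
\ell=\big\lfloor r^{1/(2(d+1)(d+2))}\big\rfloor,\qquad D=T_{r-\ell}(0)\setminus A .
\]
All its sets $W_s$ lie in $W$. Write $\omega=(X_T,\sigma_A)$.

\emph{Step 1: a reference sample.} Let $h^\circ_s(\cdot)$ be the conditional law of $\sigma_s$ given
$X_{T_\ell(s)}$ and $\sigma_{A_s}$, viewed as a function of $\sigma_{A_s}$. For impossible arguments, let it
be the point mass at $\{s\}$. Put $\sigma_s^\circ=\sigma_s$ for $s\in A$. For $s\in D$, in order of color, let
$\sigma_s^\circ$ be the block that $u_s$ selects from $h_s^\circ(\sigma^\circ_{A_s})$. The family
$\sigma^\circ$ depends only on $\omega$ and the seeds. It need not be a partition.

Run the sweep from a scenario $\xi$ with $\xi_A=\sigma_A$. Call $s\in D$ a \emph{defect} if its final block
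differs from $\sigma_s^\circ$. Let $J(\xi)$ be the number of defects, and $J_k(\xi)$ the number of defects in
$\Lambda(0,k)$.

\emph{Step 2: defects are rare when $\xi=\sigma$.} Let $\zeta$ be the current scenario just before the step
at $s$. Updates preserve $\pi$, so $(X_T,\zeta)$ has the law of $(X_T,\sigma)$. It is also independent of
$u_s$. Say that an \emph{error} occurs at $s$ if $u_s$ selects different blocks from $h_s(\zeta,W_s)$ and
from $h_s^\circ(\zeta_{A_s})$. By Lemma~\ref{lem:tilt}, this has probability at most $C_p\ell^{-p}$.

A defect at $s$ requires an error at $s$ or a defect in $A_s$. It therefore requires an error within
distance $\rho$ of $s$, and has probability at most $\delta=C_pq\ell^{-p}$. The event that $s$ is a defect is
local at $s$. H\"older's inequality over the $q$ residue classes modulo $2\rho+1$ gives
$\E e^{J(\sigma)/q}\le\exp(2|D|\delta/q)$. Put
\[
\epsilon=q\log\E[e^{J(\sigma)/q}\mid\omega].
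\]
By Jensen's inequality,
\begin{equation}\label{eq:eps}
\E[J(\sigma)\mid\omega]\le\epsilon,\qquad \E\epsilon\le2|D|\delta .
\end{equation}

\emph{Step 3: the interior is controlled by a shell.} Fix $\omega$ such that $\log K_s\le\ell$ for all
$s\in T_r(0)$. By Lemma~\ref{lem:K}, this excludes an event of probability at most $Cr^de^{-c\ell}$. Fix any
scenario $\eta$ with $\eta_A=\sigma_A$. Let $\nu$ be $\pi$ conditioned on the blocks $\eta_{T\setminus W}$, and
let $\nu'=\pi(\,\cdot\mid\sigma_A)$, which is the law of $\sigma$ given $\omega$. The sweep preserves both
measures. Define
\[
j(k)=\E_\nu J_k(\xi),
\]
where the expectation is over $\xi\sim\nu$ and independent seeds.

Let $\rho\le k\le r-\ell-R$ and $W'=T_k(0)\setminus A$. Apply the sweep, with common seeds, to a sample of
$\nu$ and to a sample of $\nu'$. The outputs are coupled scenarios $\xi\sim\nu$ and $\xi'\sim\nu'$. Let $m$ be
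the number of sites $s$ in the shell $T_{k+R}(0)\setminus T_k(0)$ with $\xi_s\ne\xi_s'$. Each such site is a
defect in one of the two runs. By \eqref{eq:eps},
\begin{equation}\label{eq:shell}
\E m\le j(k+R)-j(k)+\epsilon .
\end{equation}

Put $U=U(\xi,W')$ and $U'=U(\xi',W')$. If $v\in U\setminus U'$, then $\xi'_v$ contains a site $s\notin W'$ and
$\xi_v$ does not contain it. Thus $\xi_s\ne\xi_s'$, so $s\notin A$ and $s$ lies in the shell. The same holds
with $U$ and $U'$ exchanged. Hence $|U\triangle U'|\le Cm$, and $U\triangle U'$ misses $\Lambda(0,k-R)$.

Now take fresh seeds. The function $J_{k-\rho}$ depends on its argument only through the blocks of the
sites of $T_{k-3R}(0)$. Each of these sites either lies in $U\cap U'$ or belongs to one of the fixed blocks
$\sigma_A$. Given the blocks of the sites outside $W'$, the laws of the remaining partitions under $\nu$ and
$\nu'$ are $\pi_U$ and $\pi_{U'}$. By \eqref{eq:peel}, Lemma~\ref{lem:energy} applies with $L=e^{C\ell}$. For
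every pair of boundary conditions we therefore get
\begin{align*}
\E_\nu[J_{k-\rho}\mid\xi_{T\setminus W'}]
&\le q\log\E_\nu[e^{J_{k-\rho}/q}\mid\xi_{T\setminus W'}]\\
&\le\Gamma m+q\log\E_{\nu'}[e^{J/q}\mid\xi'_{T\setminus W'}],\qquad\text{where }\Gamma=Cq\ell .
\end{align*}
Average this over the coupling. By Jensen's inequality, the last term has mean at most $\epsilon$. With
\eqref{eq:shell}, we obtain
\[
j(k-\rho)\le\Gamma\{j(k+R)-j(k)\}+(\Gamma+1)\epsilon .
\]

\emph{Step 4: iteration.} Since $j(k)\ge j(k-\rho)$, it follows that
\[
j(k-\rho)\le\frac{\Gamma}{\Gamma+1}\,j(k+R)+\epsilon .
\]
Start at $k=\rho$ and iterate $\lfloor(r-\ell)/(\rho+R)\rfloor$ times. Our choice of $\ell$ ensures that
$(\Gamma+1)(\rho+R)\le C\rho^{d+2}\le C\sqrt r$. Hence
\[
j(0)\le|D|e^{-c\sqrt r}+(\Gamma+1)\epsilon .
\]
The right side does not depend on $\eta$. Because the sweep preserves $\nu$, the law $h_0(\eta,W)$ is within
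$j(0)$ of the law of $\sigma_0^\circ$ given $\omega$, which does not depend on $\eta$ either. By
\eqref{eq:eps},
\[
\E\Delta\le Cr^de^{-c\ell}+2|D|e^{-c\sqrt r}+C_p(\Gamma+1)|D|\,q\,\ell^{-p}.
\]
Since $\ell$ is a fixed power of $r$ and $p$ is arbitrary, the proof is complete.
\end{proof}

To handle the clusters we need a bound on their cuts. For $I\subset U$, let $\partial I$ be the set of sites
of $U$ within distance $R$ of a site on the other side of the division $(I,U\setminus I)$.

\begin{Lem}\label{lem:cut}
Every nonempty $U\subset T$ has an ordering, computable in time polynomial in $|U|$, in which each initial
segment $I$ satisfies $|\partial I|\le C|U|^{d/(d+1)}$.
\end{Lem}

\begin{proof}
Let $L=R+\lceil|U|^{1/(d+1)}\rceil$. For a residue $i$, call a site a wall site if one of its coordinates is
congruent modulo $L$ to one of $i+1,\dots,i+R$. For some $i$, there are at most $dR|U|/L$ wall sites in $U$.
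The other sites fall into cubes of at most $L^d$ sites, at mutual distances greater than $R$. List the wall
sites first, and then the cubes one after another. A site of $\partial I$ is within distance $R$ of a wall
site, or lies in the cube currently being listed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Suppose that the algorithm reaches Step 3, and condition on $\omega$. Let $f_k$ be the largest probability
that a site is uncertified after $k$ rounds. If $v$ is uncertified after round $k+1$, then one of at most $N$
good sites was unsettled in that round. Also, one of at most $Nq$ sites was uncertified before that round.
These two events involve different seeds, so
\[
f_{k+1}\le N(\log n)^{-3}\cdot Nq\,f_k\le f_k/2 .
\]
It follows that
\begin{equation}\label{eq:coal}
\P(\text{some site is uncertified after $k$ rounds}\mid\omega)\le n2^{-k}.
\end{equation}
The algorithm therefore stops, after $O(\log n)$ rounds in expectation. For each $k$, start a chain in the
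target law just before round $-k$. Its final state has the target law, and equals the output with
probability tending to one as $k\to\infty$. So the output is exact.

For the cost we may assume that $n$ is large. By \eqref{eq:rho} and \eqref{eq:par},
\begin{equation}\label{eq:sizes}
q\le(\log n)^{1/(d+2)^2},\quad q\log n=o(N),\quad N^2q=o((\log n)^3),\quad
N^{d/(d+1)}=o((\log n)^\beta).
\end{equation}

Run the sweep from $\sigma$, and let $\zeta$ be the current scenario before the step at $s$. As before,
$(X_T,\zeta)$ has the law of $(X_T,\sigma)$ and is independent of $u_s$. Call $s$ ambiguous if $u_s$ does not
select the same block for all scenarios agreeing with $\zeta$ on $A_s$. By Theorem~\ref{thm:boundary}, this
has probability at most $C_p\ell^{-p}$. If a site is unsettled, then passing repeatedly to unsettled sites
of earlier colors leads to an ambiguous site within distance $\rho$. For a large fixed $p$, it follows that
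\[
\P(s\text{ is not settled})\le C_pq\ell^{-p}\le(\log n)^{-6},\qquad\text{so}\qquad
\P(s\text{ is bad})\le(\log n)^{-3}.
\]

The event that $s$ is bad is local at $s$. Let $m=\lceil\log n\rceil$, and suppose that a cluster has more
than $m(4\rho+1)^d$ sites. Take a maximal subset of it with mutual distances greater than $2\rho$. This
subset has more than $m$ sites, and is connected when sites at distance at most $5\rho$ are joined. It thus
contains a connected set of exactly $m$ sites. There are at most $n\{e(10\rho+1)^d\}^m$ such sets in $T$. By
independence, a cluster of this size occurs with probability at most
\[
n\{e(10\rho+1)^d(\log n)^{-3}\}^m\le n(\log n)^{-m}\le C_an^{-a}.
\]
Outside this event, \eqref{eq:sizes} shows that the algorithm reaches Step 3.

It remains to count operations. One step of a sweep, including the test for being settled, can be done by
enumerating the partitions of $T_{\ell+R}(s)$. This costs $e^{O(q)}$. To decide whether $s$ is bad, enumerate
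the at most $(\kappa+1)^q$ outcomes (a value, or ``unsettled'') at the sites on which its status depends.
The probability of each outcome is a product of lengths of sets of seeds, so this also costs $e^{O(q)}$.

To update a cluster we must sample from $\pi_U$, where $|U|\le N$. Order $U$ as in Lemma~\ref{lem:cut}, and
use the recursion
\[
Z(U')=\sum_{\min U'\in B\subset U'}z_B\,Z(U'\setminus B).
\]
Every set reached from $U$ is obtained by removing an initial segment $I$ and a subset of $\partial I$. By
\eqref{eq:sizes}, there are at most $(N+1)2^{(\log n)^\beta}$ such sets. Once $Z$ is known on them, the blocks
can be drawn in turn. A round therefore costs at most $n\exp\{C(\log n)^\beta\}$, and the theorem follows.
\end{proof}

For Algorithm I we compare large updates with single-site moves. The next lemma adapts the canonical
path bound in terms of cut-width \cite{BKMP}. Let $\tau^t$ be $\tau$ with $t$ split off as a singleton, and
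put $D_tf(\tau)=f(\tau)-f(\tau^t)$.

\begin{Lem}\label{lem:poincare}
Let $U\subset T$ be ordered, and let $Q$ be the maximum of $\prod_{t\in\partial I}\kappa K_t$ over its initial
segments $I$. Then every function $f$ satisfies
\[
\Var_{\pi_U}f\le2|U|Q^2\sum_{t\in U}\E_{\pi_U}(D_tf)^2 .
\]
\end{Lem}

\begin{proof}
Fix an initial segment $I$. Associate two partitions with each partition $\tau$ of $U$. The first is its
restriction $\alpha$ to $I$. The second is the partition $\alpha'$ of $U\setminus I$ that keeps the blocks of
$\tau$ missing $I$ and makes all other sites singletons. At most $\kappa^{|\partial I|}$ partitions give the same
pair. By \eqref{eq:peel}, $z(\tau)\le z(\alpha)z(\alpha')\prod_{t\in\partial I}K_t$. Hence
\[
\pi_U(\tau|_I=\alpha)\le Q\,z(\alpha)\,Z(U\setminus I)/Z(U).
\]
The same bound holds with $I$ and $U\setminus I$ exchanged.

Let $\tau,\tau'$ be independent samples of $\pi_U$. Let $t_1,t_2,\dots$ be the ordered sites, and put
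$I_i=\{t_1,\dots,t_i\}$ and $\tau^{(i)}=\tau'|_{I_i}\cup\tau|_{U\setminus I_i}$. Since
$Z(I_i)Z(U\setminus I_i)\le Z(U)$, the law of $\tau^{(i)}$ is at most $Q^2\pi_U$. The partitions $\tau^{(i-1)}$
and $\tau^{(i)}$ agree once $t_i$ is split off. Therefore
\[
f(\tau)-f(\tau')=\sum_i\big\{D_{t_i}f(\tau^{(i-1)})-D_{t_i}f(\tau^{(i)})\big\}.
\]
Now use $\Var f=\frac12\E(f(\tau)-f(\tau'))^2$ and the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gibbs}]
Take $n$ large and $A=\emptyset$. We first bound $Q$. The variables $K_t$ at sites more than $5R$ apart are
independent. By Lemma~\ref{lem:K} and H\"older's inequality,
$\E\prod_{t\in F}(\kappa K_t)^c\le C^{|F|}$ for every $F\subset T$. There are $n^{1+o(1)}$ sets $F\subset T$ with at
most $(\log n)^\beta$ sites and diameter at most $(\log n)^2$. By Markov's inequality, there is
$a'=a'(a,d,R,M)$ such that
\begin{equation}\label{eq:Q}
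\prod_{t\in F}\kappa K_t\le n^{a'}\quad\text{for all these sets }F,
\end{equation}
with probability at least $1-C_an^{-a}$. Fix data for which \eqref{eq:Q} holds, $\max_{t\in T}|X_t|\le n$, and
Algorithm II reaches Step 3. Such data have probability at least $1-C_an^{-a}$.

Let $P$ be the transition operator of $k=\lceil\log_2(16n)\rceil$ rounds. By \eqref{eq:coal}, the operator
$P-\E_\pi$ has norm at most $1/8$ on $L^\infty(\pi)$. Its norm on $L^1(\pi)$ is at most $2$. By interpolation,
its norm on $L^2(\pi)$ is at most $1/2$.

A round is a product of at most $2n$ conditional expectations $E_W$, one for each updated set $W$. These
are contractions, so a telescoping sum gives $\|f-Pf\|_2\le k\sum_W\|f-E_Wf\|_2$. Hence
\[
\Var_\pi f\le4\|f-Pf\|_2^2\le8nk^2\sum_W\|f-E_Wf\|_2^2 .
\]
Each term of the last sum is an average of variances under measures $\pi_U$ with $U\subset W$. Each $W$ has
at most $N$ sites and diameter at most $(\log n)^2$. Lemmas \ref{lem:cut} and \ref{lem:poincare}, together
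with \eqref{eq:sizes} and \eqref{eq:Q}, give
\begin{equation}\label{eq:var}
\Var_\pi f\le32\,k^2N\,n^{2+2a'}\sum_{t\in T}\E_\pi(D_tf)^2 .
\end{equation}

Given the partition induced on $T\setminus\{t\}$, the site $t$ is a singleton with probability at least
$1/K_t$. The Dirichlet form of Algorithm I thus satisfies
\[
\frac1n\sum_{t}\E_\pi\Var\big(f\,\big|\,\tau|_{T\setminus\{t\}}\big)
\ge\frac1n\sum_t\frac{\E_\pi(D_tf)^2}{K_t}\ge n^{-1-a'}\sum_t\E_\pi(D_tf)^2 .
\]
Comparing this with \eqref{eq:var} gives the bound on the spectral gap.

The chain is an average of orthogonal projections, so its spectrum is nonnegative. It is therefore within
$\varepsilon$ of $\pi$ after $\mathrm{gap}^{-1}\log(1/(\varepsilon\min\pi))$ steps, from every initial state.
By Lemma~\ref{lem:K}, $\log(1/\min\pi)\le Cn(n^2+\log(1/\lambda_*))$. Increasing $b$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lik}]
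Draw $\tau\sim\pi$ with Algorithm II, so that $(X_T,\tau)$ has the law of $(X_T,\sigma)$. List the sites as
$t_1,\dots,t_n$, and put $F_i=\{t_1,\dots,t_{i-1}\}$. Let $p_i$ be the probability under $\pi$ of the block
$\tau_{t_i}$, given the blocks $\tau_{F_i}$. Then
\[
Z(T)=z(\tau)\Big/\prod_{i=1}^np_i .
\]
There are at most $\kappa$ possible blocks at each step, so $\P(p_i<n^{-a-1})\le\kappa n^{-a-1}$.

Estimate $p_i$ by its frequency in $\lceil n^{2a+4}\varepsilon^{-2}\rceil$ runs of Algorithm II with frozen set
$F_i$. If $p_i\ge n^{-a-1}$, Chebyshev's inequality shows that the relative error exceeds $\varepsilon/(4n)$
with probability at most $16n^{-a-1}$. If no estimate has so large an error, the resulting value of $Z(T)$
has relative error at most $\varepsilon$.

Finally, apply Theorem~\ref{thm:exact}, with exponent $a+1$, to each $F_i$. Outside an event of probability
$C_an^{-a}$, the conditional expected cost is bounded by a polynomial in $n$ and $1/\varepsilon$. Stopping the
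computation at $n^a$ times this bound adds at most $n^{-a}$ to the probability of failure.
\end{proof}

\end{document}
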